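# Fixpoints as Games with One Spare Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order game logic and the first-order $\mu$-calculus are known to be equiexpressive and equivalent, but the known general translation into games needs more individual variables as the number of fixpoints grows. One additional variable is shown to suffice. For every game signature and every $k\ge1$, each $\mu$-calculus formula with $k$ individual variables is translated computably into a game logic formula with $k+1$ individual variables and the same meaning. In finite-variable calculi with substitution-free quantifier and equality axioms, the translation preserves provability and both roundtrips are provable with $k+1$ variables.

No additional variable is needed if every atomic game that writes any variables overwrites one that it does not read, as quantifiers do. For signatures with infinitely many $k$-ary relation symbols this condition is also necessary, so the general bound $k+1$ is optimal. As a consequence of the upper bound, two fixpoint relation symbols suffice in parameter-free $k$-variable least fixpoint logic over relational signatures.

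## 1 Introduction

A fixpoint formula can return to any enclosing fixpoint by naming it. A repetition game can only be repeated or left. In the propositional setting this makes game logic strictly weaker than the $\mu$-calculus [6]. Abou El Wafa and Platzer proved that the gap closes in the first-order setting: the two logics are equiexpressive, and they are *equivalent* in that the translations preserve proofs and have provable roundtrips [1, Theorems 5.5 and 5.10]. Their translation records the pending fixpoint in fresh individual variables, one for each fixpoint.

This leaves open whether the propositional hierarchy of fixpoint variables has disappeared, or has merely turned into a hierarchy of individual variables. If the signature names infinitely many distinct elements, one control variable can hold the required information [2]. In general, however, no element has a name, and a fixed number of variables admits only boundedly many equality patterns.

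This article shows that one control variable nevertheless always suffices. The reason is a dichotomy that splits the states of any structure into two definable regions. In the first, a spare variable can be placed in arbitrarily many distinguishable positions relative to the other variables, so it can store the name of a fixpoint. The second has only finitely many definable subsets, so it contributes only finitely many bits to a definable set. Games can simulate fixpoints across both regions. The argument is algebraic and applies equally to sets of states and to formulas modulo provability. It therefore yields proof translations as well.

**Contributions.** The equiexpressiveness and equivalence theorems of [1] are strengthened to finite-variable fragments. For every signature, the $k$-variable $\mu$-calculus embeds into $(k+1)$-variable game logic, with proof translations and roundtrips inside the $(k+1)$-variable calculi of Section 2.2. For *$k$-forgetful* signatures (Definition 2.1), which include all signatures whose only actions are quantifiers, the two $k$-variable logics are themselves equiexpressive and equivalent (Theorem 5.2). Among signatures with infinitely many $k$-ary relation symbols, these are exactly the signatures for which the $k$-variable logics are equiexpressive (Theorem 6.4). The translation is computable, but no bound on the size of formulas or proofs is claimed.

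**Outline.** Section 2 fixes the logics and their calculi, and Section 3 gives them an algebraic semantics. Section 4 constructs fixpoints from games within a single algebra. Section 5 makes the construction uniform and proves the equivalence. Section 6 proves the lower bound, and Section 7 discusses related work.

**Overview.** The table shows how many individual variables are used to express a $k$-variable fixpoint formula by games.

| Result | Assumption | Variables |
|---|---|---|
| [1] | none | grows with the formula |
| [2, Section 4.2] | a distinct named element for each fixpoint variable | $k+1$ |
| Theorem 5.2 | none | $k+1$ |
| Theorem 5.2 | $k$-forgetful signature | $k$ |
| Theorem 6.4 | not $k$-forgetful, infinitely many $k$-ary relation symbols | $k$ is not enough |

## 2 Finite-Variable Game Logic and $\mu$-Calculus

### 2.1 Syntax and Semantics

The logics are those of [1]. A *game signature* $\mathcal L$ has function symbols, relation symbols including equality, and action symbols. Each action symbol $\mathfrak a$ is $\ell$-to-$m$ for some $\ell,m\ge0$. It forms *atomic games* $\bar y\xleftarrow{\mathfrak a}\bar\theta$ from $m$ distinct variables $\bar y$ and $\ell$ terms $\bar\theta$.

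A *structure* $\mathcal N$ is a first-order structure with nonempty domain $|\mathcal N|$ that also provides, for each such $\mathfrak a$ and each $\bar u\in|\mathcal N|^\ell$, an upward closed family $\mathfrak a^{\mathcal N}(\bar u)$ of subsets of $|\mathcal N|^m$. A *state* $s$ assigns values to the individual variables. Atomic games act on sets of states by
$$(\bar y\xleftarrow{\mathfrak a}\bar\theta)(S)=\{s:\exists U\in\mathfrak a^{\mathcal N}(\bar\theta(s))\ \ \forall\bar v\in U\ \ s[\bar y\mapsto\bar v]\in S\}.$$
Every signature contains a $0$-to-$1$ symbol $*$, interpreted by the family of nonempty sets. Its atomic games are written $x:=*$, and $\exists x\,\varphi$ abbreviates $\langle x:=*\rangle\varphi$.

With $p$ ranging over atomic formulas and $a$ over atomic games, game logic has the grammar
$$\gamma::=p\mid\neg\gamma\mid\gamma\wedge\gamma\mid\langle\alpha\rangle\gamma,\qquad \alpha::=a\mid\,?\gamma\mid\alpha\cup\alpha\mid\alpha;\alpha\mid\alpha^d\mid\alpha^*.$$
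The $\mu$-calculus has the grammar
$$\varphi::=X\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle a\rangle\varphi\mid\mu X.\varphi,$$
where $X$ occurs only positively in the body of $\mu X.\varphi$. The connectives $\vee$, $\forall$, $[a]$ and $\nu$ are defined by duality.

Throughout, $\mu$ denotes the least pre-fixpoint and $\nu$ the greatest post-fixpoint. A game is identified with its monotone action on sets, so that $\llbracket\langle\alpha\rangle\gamma\rrbracket=\alpha(\llbracket\gamma\rrbracket)$. In Boolean notation,
$$\begin{gathered}(?\gamma)(b)=\llbracket\gamma\rrbracket\wedge b,\qquad(\alpha\cup\beta)(b)=\alpha(b)\vee\beta(b),\qquad(\alpha;\beta)(b)=\alpha(\beta(b)),\\ \alpha^d(b)=\neg\alpha(\neg b),\qquad\alpha^*(b)=\mu u.\,(b\vee\alpha(u)).\end{gathered}\tag{1}$$

For $k\ge1$ let $V_k=\{x_1,\dots,x_k\}$. The fragments $\mathrm{GL}^k$ and $\mathrm L_\mu^k$ consist of the formulas whose individual variables, free or bound, all lie in $V_k$. Members of $\mathrm L_\mu^k$ have no free fixpoint variables. Two logics are *equiexpressive* if each formula of either has a counterpart in the other with the same meaning in all structures.

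The standard translation $F:\mathrm{GL}^k\to\mathrm L_\mu^k$ unfolds games according to (1). It can be chosen to use only two fixpoint variables [16, Section 6.4.2].

**Definition 2.1 (Forgetful Signature).** A signature is *$k$-forgetful* if, in every atomic game $\bar y\xleftarrow{\mathfrak a}\bar\theta$ over $V_k$, either $\bar y$ is empty or some variable of $\bar y$ does not occur in $\bar\theta$.

A signature whose action symbols take no arguments is $k$-forgetful for every $k$. This covers ordinary and monotone generalized quantifiers. A signature without function symbols is $k$-forgetful exactly if it has no $\ell$-to-$m$ symbol with $1\le m\le\min(k,\ell)$.

### 2.2 Proof Calculi

Substitution as defined in [1] may introduce fresh variables. For the finite-variable fragments, the quantifier and equality axioms are therefore taken in a substitution-free form in the style of Tarski [17]. Both calculi contain the propositional tautologies, modus ponens, and the following axioms and rule. Here $a$ is $\bar y\xleftarrow{\mathfrak a}\bar\theta$, and the definition of the free variables $\mathrm{FV}$ is recalled in Appendix A.

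- $(\exists\mathrm I)$ $\ \varphi\to\exists x\,\varphi$.
- $(\exists\mathrm E)$ $\ \exists x\,\psi\to\psi$, if $x\notin\mathrm{FV}(\psi)$.
- $(=)$ $\ \exists v\,(x=y)$ and $\big(x=y\wedge\exists v\,(x=y\wedge\varphi)\big)\to\varphi$, for distinct $x,y$ and $v\in\{x,y\}$.
- $(\mathrm{Ctx})$ $\ (\psi\wedge\langle a\rangle\varphi)\to\langle a\rangle(\psi\wedge\varphi)$, if no variable of $\bar y$ is free in $\psi$.
- $(\mathrm M)$ From $\varphi\to\psi$ infer $\langle a\rangle\varphi\to\langle a\rangle\psi$.

The first three follow from the usual quantifier rules and equality laws. Everything else is as in [1]. The calculus of $\mathrm{GL}^k$ adds the four equivalences for $?$, $\cup$, $;$ and ${}^d$ expressed by (1), together with
$$(\varphi\vee\langle\alpha\rangle\langle\alpha^*\rangle\varphi)\to\langle\alpha^*\rangle\varphi\qquad\text{and}\qquad\frac{(\varphi\vee\langle\alpha\rangle\psi)\to\psi}{\langle\alpha^*\rangle\varphi\to\psi}.$$
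The calculus of $\mathrm L_\mu^k$ adds
$$\varphi[X\mapsto\mu X.\varphi]\to\mu X.\varphi\qquad\text{and}\qquad\frac{\varphi[X\mapsto\psi]\to\psi}{\mu X.\varphi\to\psi}.$$
For either logic $\mathbb L$, write $\Gamma\vdash_{\mathbb L}\varphi$ if $\varphi$ is derivable with the members of $\Gamma$ as further axioms. *Every formula of the derivation must belong to $\mathbb L$.*

## 3 Algebraic Semantics

This section introduces algebras that capture both structures and provability. They need not be complete lattices, so the existence of a fixpoint has to be proved.

**Definition 3.1 (Modal Algebra).** A *modal algebra* over a finite set $V$ of variables is a Boolean algebra $B$ with $0\ne1$, an element $\llbracket p\rrbracket$ for each atomic formula over $V$, and a monotone map $B\to B$ for each atomic game over $V$. Write $\exists_x$ for the map of $x:=*$, and call $b$ *$x$-free* if $\exists_xb=b$. The following are required, where $a$ is $\bar y\xleftarrow{\mathfrak a}\bar\theta$.

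- (A1) The $x$-free elements form a Boolean subalgebra, and $\exists_xb$ is the least $x$-free element above $b$.
- (A2) If $x$ does not occur in $p$, then $\llbracket p\rrbracket$ is $x$-free. If $x$ does not occur in $\bar\theta$, then $a(b)$ is $x$-free whenever $x\in\bar y$ or $b$ is $x$-free.
- (A3) If $c$ is $y$-free for all $y\in\bar y$, then $c\wedge a(b)\le a(c\wedge b)$.
- (A4) For distinct $x,y$, for $d=\llbracket x=y\rrbracket$ and $v\in\{x,y\}$, both $\exists_vd=1$ and $d\wedge\exists_v(d\wedge b)\le b$.
- (A5) Only $0$ and $1$ are $x$-free for all $x\in V$.

By (A1), $\exists_x$ preserves finite joins, and $\exists_x(c\wedge b)=c\wedge\exists_xb$ for $x$-free $c$. By (A2), $\exists_x\exists_yb$ is the least element above $b$ that is both $x$-free and $y$-free. Hence the quantifiers commute. Let $\exists_V$ be their composite and $\forall_V$ its dual. By (A5) these take only the values $0$ and $1$, and
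$$\exists_Vb=1\iff b\ne0,\qquad\forall_Vb=1\iff b=1.$$

For $C\subseteq B$, a *$C$-game* is built from atomic games and tests $?c$ with $c\in C$ using $\cup$, $;$, ${}^d$ and ${}^*$.

- $B$ is a *game algebra* if (1) defines a map $B\to B$ for every $B$-game, that is, if all the required least pre-fixpoints exist.
- $B$ is a *fixpoint algebra* if, in the same sense, every $\mu$-calculus formula over $V$ has a value under every valuation of its free fixpoint variables in $B$.

The sets of states $V\to|\mathcal N|$ of a structure form a fixpoint algebra. Every fixpoint algebra is a game algebra in which $\llbracket\gamma^F\rrbracket=\llbracket\gamma\rrbracket$. This follows by induction on games, with the tested elements represented by free fixpoint variables.

A *subalgebra* of a game algebra $B$ is a Boolean subalgebra $C$ that contains all $\llbracket p\rrbracket$ and is closed under all $C$-games. It is again a game algebra. The values of game logic formulas form the least subalgebra $\mathrm{Def}(B)$.

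The next two facts are proved in Appendix A.

**Lemma 3.2 (Freeness).**

1. If a monotone map on a modal algebra preserves $x$-freeness and has a least pre-fixpoint, then this pre-fixpoint is $x$-free.
2. Let $\psi\in\mathrm{GL}^k$ be evaluated in a game algebra, or $\psi\in\mathrm L_\mu^k$ in a fixpoint algebra. If $x\notin\mathrm{FV}(\psi)$, then $\llbracket\psi\rrbracket$ is $x$-free.

**Proposition 3.3 (Algebraic Completeness).** $\Gamma\vdash_{\mathrm{GL}^k}\psi$ holds if and only if $\psi$ has value $1$ in every game algebra over $V_k$ in which all members of $\Gamma$ have value $1$. The same holds for $\mathrm L_\mu^k$ and fixpoint algebras.

Two standard fixpoint laws [4] are needed in a form that transfers existence. Both have duals for $\nu$.

**Lemma 3.4 (Rolling and Bekić).** Let $P,Q$ be partial orders, and let all maps be monotone.

1. Let $f:P\to Q$ and $g:Q\to P$. If $u=\mu(f\circ g)$ exists, then $\mu(g\circ f)$ exists and equals $g(u)$.
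2. Let $(f,g):P\times Q\to P\times Q$. Suppose $y(x)=\mu y.g(x,y)$ exists for all $x$, and $x_0=\mu x.f(x,y(x))$ exists. Then $(x_0,y(x_0))$ is the least pre-fixpoint of $(f,g)$.

*Proof.* Both candidates are pre-fixpoints. For (1), if $gf(w)\le w$, then $f(w)$ is a pre-fixpoint of $fg$. So $u\le f(w)$ and $g(u)\le w$. For (2), if $(x,y)$ is a pre-fixpoint, then $y(x)\le y$ and so $f(x,y(x))\le x$. Hence $x_0\le x$ and $y(x_0)\le y(x)\le y$. ∎

## 4 Fixpoints in Game Algebras

Fix a game algebra $B$ over $V=\{x_1,\dots,x_r,z\}$, where $r\ge0$. The variable $z$ is the spare variable. Let $A$ be the set of $z$-free elements.

Section 4.1 finds positions for $z$ that can store control information. Section 4.2 uses them to construct all nested fixpoints in $A$. Section 4.3 extends the construction to $B$ for forgetful signatures.

### 4.1 Storing Information in the Spare Variable

For $x\ne z$ let $d=\llbracket x=z\rrbracket$ and define
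$$\mathsf s_xb=\exists_x(d\wedge b),\qquad\mathsf r_xb=\exists_z(d\wedge b).$$
These are the substitutions of cylindric algebra [10], and they correspond to the assignments $x:=z$ and $z:=x$. By (A4), $d\wedge\mathsf s_xb=d\wedge b=d\wedge\mathsf r_xb$. This has three consequences.

- (S1) If $b\wedge b'=0$, then $\mathsf s_xb\wedge\mathsf s_xb'=\exists_x(d\wedge b\wedge\mathsf s_xb')=\exists_x(d\wedge b\wedge b')=0$.
- (S2) If $b$ is $z$-free, then $\exists_z\mathsf s_xb=\exists_x(b\wedge\exists_zd)=\exists_xb$.
- (S3) If $b$ is $x$-free, then $\mathsf s_x\mathsf r_xb=\exists_x(d\wedge b)=b$.

Let $C$ be a subalgebra. Call $\rho\in C$ *rich* if for every $N$ there are pairwise disjoint $f_1,\dots,f_N\in C$ with $\exists_zf_i=\rho$ for all $i$. In a structure this says that, from any state in $\rho$, each of the *flags* $f_i$ can be raised by changing $z$ alone. The element $0$ is rich. Since $f_i\le\rho$, a join of finitely many disjoint rich elements is rich.

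**Lemma 4.1 (Dichotomy).** For every subalgebra $C$ there is a rich $\rho\in C\cap A$ such that only finitely many elements of $C\cap A$ lie below $\neg\rho$.

*Proof.* Let $C_j$ be the Boolean algebra of those elements of $C$ that are $v$-free for all $v\in\{x_{j+1},\dots,x_r,z\}$. Then $C_0=\{0,1\}$ and $C_r=C\cap A$. By induction on $j$, a rich $\rho_j\in C_j$ is constructed such that only finitely many elements of $C_j$ lie below $\neg\rho_j$. Take $\rho_0=0$.

Given $\rho_j$, put $x=x_{j+1}$. The element $\neg\rho_j$ is a join of finitely many atoms of $C_j$. Call such an atom $c$ *large* if infinitely many elements of $C_{j+1}$ lie below it. In that case there are, for each $N$, pairwise disjoint nonzero $b_1,\dots,b_N\le c$ in $C_{j+1}$. Each $\exists_xb_i$ is a nonzero element of $C_j$ below the atom $c$, so it equals $c$. By (S1) and (S2), the elements $\mathsf s_xb_i\in C$ are pairwise disjoint and satisfy $\exists_z\mathsf s_xb_i=c$. Thus large atoms are rich.

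Let $\rho_{j+1}$ be the join of $\rho_j$ and the large atoms. It is rich. Its complement is a finite join of elements, each with only finitely many elements of $C_{j+1}$ below it. This completes the induction, and $\rho=\rho_r$ is as required. ∎

The flags allow several elements of $A$ to be packed into one element of $B$. The packing is exact on $C\cap A$ and approximates from below on the rest of $A$.

**Lemma 4.2 (Coding).** Let $C$ be a subalgebra with $C\cap A$ infinite, and let $n\ge1$. There are pairwise disjoint $e_1,\dots,e_n\in C$ and $C$-games $\mathrm{enc}_i,\mathrm{dec}_i$ such that:

1. $\mathrm{enc}_i(b)\le e_i$ and $\mathrm{dec}_i(b)=\mathrm{dec}_i(e_i\wedge b)\in A$ for all $b\in B$.
2. $\mathrm{dec}_i(\mathrm{enc}_i(w))\le w$ for all $w\in A$, with equality if $w\in C\cap A$.

*Proof.* Take $\rho$ from Lemma 4.1. Since $C\cap A$ is infinite, $\rho\ne0$. Let $c_1,\dots,c_M$ be the atoms of $C\cap A$ below $\neg\rho$. Choose pairwise disjoint flags $f_{ij}\in C$ with $\exists_zf_{ij}=\rho$, for $1\le i\le n$ and $0\le j\le M$. They are nonzero. Put $e_i=\bigvee_jf_{ij}$ and
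$$\mathrm{enc}_i(b)=(f_{i0}\wedge b)\vee\bigvee_{j=1}^M\big(f_{ij}\wedge\forall_V(\neg c_j\vee b)\big),$$
$$\mathrm{dec}_i(b)=\exists_z(f_{i0}\wedge b)\vee\bigvee_{j=1}^M\big(c_j\wedge\exists_V(f_{ij}\wedge b)\big).$$
These are $C$-games, because $C$-games are closed under pointwise joins and meets and the constant map with value $c$ is $?c;(?0)^d$. Item 1 is immediate. For $w\in A$,
$$\mathrm{dec}_i(\mathrm{enc}_i(w))=(\rho\wedge w)\vee\bigvee\{c_j:c_j\le w\}.$$
This is at most $w$. It equals $w$ if $w\in C\cap A$, since $\neg\rho\wedge w$ is then a join of atoms $c_j$. ∎

### 4.2 Fixpoints with a Spare Variable

A *polynomial over $C$* is a map $B^m\to B$ built from projections and constants in $C$ using $\wedge$, $\vee$, atomic games and duals of atomic games. *Fixpoint expressions over $C$* are given by
$$t::=X\mid q(t_1,\dots,t_m)\mid\mu X.t\mid\nu X.t,$$
where $m\ge0$ and $q$ is a polynomial over $C$ that maps $A^m$ into $A$. They are evaluated in $A$. An expression is *total* if every fixpoint occurring in it exists in $A$ under every valuation in $A$. Total expressions define monotone maps.

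**Theorem 4.3 (Fixpoint Closure).** For every subalgebra $C$, every fixpoint expression over $C$ is total and maps valuations in $C\cap A$ to values in $C\cap A$.

*Proof.* The proof is by induction on the number of nodes of $t$, simultaneously for all subalgebras. The following claim is carried along.

> $(\dagger)$ Suppose $C\cap A$ is infinite and all variables of $t$, free or bound, are among $X_1,\dots,X_n$. Fix a coding from Lemma 4.2, and let $I_b$ be the valuation $X_i\mapsto\mathrm{dec}_i(b)$. Then there is a $C$-game $g_t$ with values in $A$ such that $g_t(b)\le t(I_b)$ for all $b\in B$, with equality for $b\in C$.

Every valuation $X_i\mapsto w_i$ in $C\cap A$ is of the form $I_b$ with $b\in C$, namely for $b=\bigvee_i\mathrm{enc}_i(w_i)$.

For $t=X_i$ take $g_t=\mathrm{dec}_i$. For $t=q(t_1,\dots,t_m)$ take $g_t(b)=q(g_{t_1}(b),\dots,g_{t_m}(b))$. In both cases all assertions follow directly from the induction hypothesis. The fixpoints $\mu X_i.t'$ and $\nu X_i.t'$ are treated in four steps.

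*Step 1: two repetition games.* In the situation of $(\dagger)$, define for $b\in B$ and $w\in A$
$$f_b(w)=t'(I_b[X_i\mapsto w]),\qquad P_b(w)=(\neg e_i\wedge b)\vee\mathrm{enc}_i(w),\qquad h_b=g_{t'}\circ P_b.$$
By Lemma 4.2(1), the valuation decoded from $P_b(w)$ is $I_b[X_i\mapsto\mathrm{dec}_i(\mathrm{enc}_i(w))]$. Lemma 4.2(2) and the induction hypothesis therefore give
$$h_b(w)\le f_b(w),\qquad\text{with equality if }b\in C\text{ and }w\in C\cap A.\tag{2}$$
Consider the $C$-games $E=\mathrm{enc}_i\circ g_{t'}$ and $H(u)=\neg e_i\vee E(u)$. Since $E(u)\le e_i$,
$$P_b(g_{t'}(u))=(\neg e_i\wedge b)\vee E(u)=(e_i\vee b)\wedge H(u).$$
So $P_b\circ g_{t'}$ has the least pre-fixpoint $E^*(\neg e_i\wedge b)$ and the greatest post-fixpoint $((H^d)^*)^d(e_i\vee b)$ in $B$. By Lemma 3.4(1) and its dual,
$$g^\mu(b)=g_{t'}\big(E^*(\neg e_i\wedge b)\big)\qquad\text{and}\qquad g^\nu(b)=g_{t'}\big(((H^d)^*)^d(e_i\vee b)\big)$$
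are the least pre-fixpoint and the greatest post-fixpoint of $h_b$ in $A$. Both $g^\mu$ and $g^\nu$ are $C$-games.

*Step 2: least fixpoints at valuations in $C\cap A$.* Suppose $C\cap A$ is infinite. By (2), every pre-fixpoint of $f_b$ is a pre-fixpoint of $h_b$, so it lies above $g^\mu(b)$. If $b\in C$, then $g^\mu(b)\in C\cap A$, and the equality in (2) makes $g^\mu(b)$ a pre-fixpoint of $f_b$. It is therefore the least one in all of $A$.

If $C\cap A$ is finite, iterate $t'$ in the variable $X_i$ starting from $0$. By the induction hypothesis the iteration stays in $C\cap A$. It increases, so it reaches a fixpoint, and this fixpoint lies below every pre-fixpoint in $A$.

In both cases $\mu X_i.t'$ has a value in $C\cap A$ under every valuation in $C\cap A$.

*Step 3: greatest fixpoints and totality.* The dual of an expression exchanges $\mu$ with $\nu$ and replaces each $q(\bar b)$ by $\neg q(\neg\bar b)$. It is an expression over $C$ with the same number of nodes, and it computes the complement at the complemented valuation. Step 2 applied to the dual shows that $\nu X_i.t'$ also has a value in $C\cap A$ under every valuation in $C\cap A$. An expression over $C$ is also an expression over $B$, so the case of the subalgebra $B$ gives totality of both expressions.

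*Step 4: the claim $(\dagger)$.* For $\mu X_i.t'$ take $g^\mu$, which works by Step 2. For $\nu X_i.t'$ take $g^\nu$. By (2), $g^\nu(b)$ is a post-fixpoint of $f_b$, so $g^\nu(b)\le\nu f_b$. If $b\in C$, then $w=\nu f_b$ lies in $C\cap A$ by Step 3. Hence $w\le f_b(w)=h_b(w)$ by (2), and so $w\le g^\nu(b)$. ∎

By (A2), the atomic formulas over $V\setminus\{z\}$ have values in $A$, and the atomic games over $V\setminus\{z\}$ preserve $A$. So $A$ is a modal algebra over $V\setminus\{z\}$. Every $\mu$-calculus formula over $V\setminus\{z\}$ in negation normal form is a fixpoint expression over $\mathrm{Def}(B)$. Here and below, a negated free fixpoint variable is treated as a further variable. Theorem 4.3 thus gives the following.

**Corollary 4.4.** $A$ is a fixpoint algebra over $V\setminus\{z\}$. For every subalgebra $C$, the value in $A$ of a formula under a valuation in $C\cap A$ lies in $C\cap A$.

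### 4.3 Fixpoints without a Spare Variable

Just before a variable is overwritten without being read, its value is irrelevant. It can then take over the value of $z$, which frees $z$ to hold a flag. The next proof moves all fixpoints to such moments.

**Theorem 4.5 (Forgetful Closure).** Suppose $V=V_k$ and $\mathcal L$ is $k$-forgetful. Then $B$ is a fixpoint algebra. For every subalgebra $C$, the value of a formula under a valuation in $C$ lies in $C$.

*Proof.* Call a monotone map $h:B^n\to A$ *tame* if the following holds for every subalgebra $C$ and all polynomials $p_1,\dots,p_n$ over $C$. The map $\bar u\mapsto h(p_1(\bar u),\dots,p_n(\bar u))$, restricted to arguments in $A$, is defined by a fixpoint expression over $C$.

It is shown by induction that every formula $\varphi(X_1,\dots,X_n)$ in negation normal form has a value at all $\bar b\in B^n$, and that
$$\varphi(\bar b)=q\big(\bar b,h_1(\bar b),\dots,h_m(\bar b)\big).\tag{3}$$
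Here the $h_j$ are tame, and $q$ is a polynomial over $\mathrm{Def}(B)$ whose first $n$ arguments do not occur under any atomic game or dual. This suffices: for $\bar b$ in $C$, constant polynomials $p_i$ and Theorem 4.3 give $h_j(\bar b)\in C$, and hence $\varphi(\bar b)\in C$.

Variables, literals, conjunctions and disjunctions are immediate.

*Atomic games that write no variable.* For such a game $a$, (A3) gives $b\wedge a(1)\le a(b)$ and $\neg b\wedge a(b)\le a(0)$. Hence $a(b)=a(0)\vee(a(1)\wedge b)$. The constants lie in $\mathrm{Def}(B)$, so $a$ and $a^d$ preserve the form (3).

*Other atomic games.* Let $\beta$ be such a game or its dual. By forgetfulness and (A2), there is a variable $x$ such that all values of $\beta$ are $x$-free. Let $\mathsf s_z$ and $\mathsf r_z$ be the identity, and put $h(\bar b)=\mathsf r_x\beta(\varphi(\bar b))\in A$. By (S3), $\beta(\varphi(\bar b))=\mathsf s_xh(\bar b)$. This has the form (3), provided $h$ is tame. Now $h(\bar p(\bar u))$ arises from the $A$-valued polynomial
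$$(\bar u,\bar w)\mapsto\mathsf r_x\beta\big(q(\bar p(\bar u),\bar w)\big)$$
by substituting the expressions for $h_j(\bar p(\bar u))$ for the $w_j$. So $h$ is tame.

*Least fixpoints.* Consider $\mu X.\psi$, where $\psi(b,\bar b)=q(b,\bar b,\bar h(b,\bar b))$ and $b$ is the value of $X$. Put $q_0(\bar b,\bar w)=q(0,\bar b,\bar w)$. Since $b$ occurs in $q$ only under $\wedge$ and $\vee$, distributivity gives
$$q(b,\bar b,\bar w)=q_0(\bar b,\bar w)\vee\big(b\wedge q(1,\bar b,\bar w)\big).$$
So $\psi(\cdot,\bar b)$ has the same pre-fixpoints as $b\mapsto q_0(\bar b,\bar h(b,\bar b))$. Composing in the other order gives the system
$$A^m\to A^m,\qquad\bar w\mapsto\bar h\big(q_0(\bar b,\bar w),\bar b\big).\tag{4}$$
Let $\bar b=\bar p(\bar u)$ for polynomials $\bar p$ over $C$. By tameness, the components of (4) are fixpoint expressions over $C$ in $\bar u,\bar w$. Eliminate the variables $\bar w$ one at a time by Lemma 3.4(2). Every fixpoint needed is again a fixpoint expression over $C$, so it exists by Theorem 4.3. Thus (4) has a least pre-fixpoint whose components are fixpoint expressions over $C$ in $\bar u$.

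Taking $C=B$ and constant $\bar p$ shows that (4) has a least pre-fixpoint $\bar h'(\bar b)$ for every $\bar b$. It is monotone in $\bar b$, and its components are tame by the previous paragraph. By Lemma 3.4(1), $\mu X.\psi$ has the value $q_0(\bar b,\bar h'(\bar b))$, which is of the form (3).

Greatest fixpoints are dual, with $q(1,\bar b,\bar w)$ in place of $q_0$. ∎

## 5 Equiexpressiveness and Equivalence

Fix $k\ge1$. Let $k'=k$ if $\mathcal L$ is $k$-forgetful, and $k'=k+1$ otherwise. For a game algebra $B$ over $V_{k'}$, let $B^\circ$ be $B$ itself in the first case and the algebra of $x_{k+1}$-free elements in the second.

By Corollary 4.4 and Theorem 4.5, $B^\circ$ is a fixpoint algebra over $V_k$. For every subalgebra $C$ and every $\varphi\in\mathrm L_\mu^k$,
$$\llbracket\varphi\rrbracket_{B^\circ}=\llbracket\varphi\rrbracket_{C^\circ}.\tag{5}$$
This follows by induction on formulas, because a least pre-fixpoint in $B^\circ$ that lies in $C^\circ$ is also least in $C^\circ$. In the same way, Lemma 3.2(1) gives
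$$\llbracket\gamma\rrbracket_B=\llbracket\gamma\rrbracket_{B^\circ}\ \text{ for }\gamma\in\mathrm{GL}^k,\qquad\llbracket\varphi\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}\ \text{ if }B\text{ is a fixpoint algebra}.\tag{6}$$

The games of Section 4 depend on the algebra. Compactness removes this dependence.

**Proposition 5.1 (Uniform Definability).** From $\varphi\in\mathrm L_\mu^k$ one can compute $\varphi^G\in\mathrm{GL}^{k'}$ such that $\llbracket\varphi^G\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}$ in every game algebra $B$ over $V_{k'}$.

*Proof.* View modal algebras as first-order structures with the Boolean operations, a constant for each atomic formula, and a unary function for each atomic game. Being the least pre-fixpoint of a definable map is a first-order property. So game algebras form an elementary class, with one existence axiom for each game expression, in which the tested elements are universally quantified. For the same reason, the statements $\llbracket\gamma\rrbracket_B=1$ and $\llbracket\gamma\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}$ are first-order sentences about $B$.

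For a game algebra $B$ let $\mathrm{Th}(B)=\{\delta\in\mathrm{GL}^{k'}:\llbracket\delta\rrbracket_B=1\}$. By (5) for $C=\mathrm{Def}(B)$, there is $\gamma_B\in\mathrm{GL}^{k'}$ with $\llbracket\gamma_B\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}$.

Let $D$ be a game algebra with $\mathrm{Th}(B)\subseteq\mathrm{Th}(D)$. Then the two theories are equal, because $\delta\notin\mathrm{Th}(B)$ implies $\neg\forall x_1\cdots\forall x_{k'}\,\delta\in\mathrm{Th}(B)$. Hence $\llbracket\delta\rrbracket_B\mapsto\llbracket\delta\rrbracket_D$ is an isomorphism from $\mathrm{Def}(B)$ to $\mathrm{Def}(D)$. By (5) it follows that
$$\llbracket\gamma_B\rrbracket_D=\llbracket\varphi\rrbracket_{D^\circ}.\tag{7}$$
By compactness, finitely many members of $\mathrm{Th}(B)$ already force (7). Let $\sigma_B$ be the universal closure of their conjunction. It has value $0$ or $1$ in every game algebra $D$, and (7) holds whenever the value is $1$.

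Every game algebra $B$ gives the value $1$ to its own $\sigma_B$. By compactness again, there are $B_1,\dots,B_N$ such that every game algebra gives the value $1$ to some $\sigma_{B_i}$. The formula $\bigvee_i(\sigma_{B_i}\wedge\gamma_{B_i})$ is as required.

For computability, carry out this argument with the same $k'$ in the finite signature consisting of $=$, $*$ and the symbols of $\varphi$. This signature is $k$-forgetful if $\mathcal L$ is, and every game algebra for $\mathcal L$ is also one for it. Its game algebra axioms are computably enumerable. Search all their first-order consequences for one of the form $\llbracket\gamma\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}$, and let $\varphi^G$ be the first $\gamma$ found. ∎

**Theorem 5.2 (Finite-Variable Fixpoint and Game Equivalence).** Let $\mathcal L$ be a game signature and $k\ge1$. Let $k'=k$ if $\mathcal L$ is $k$-forgetful, and $k'=k+1$ otherwise. There is a computable translation $G:\mathrm L_\mu^k\to\mathrm{GL}^{k'}$ with the following properties.

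1. *Soundness.* $\varphi$ and $\varphi^G$ have the same meaning in every structure.
2. *Proof translation.* If $\Gamma\vdash_{\mathrm L_\mu^k}\varphi$, then $\Gamma^G\vdash_{\mathrm{GL}^{k'}}\varphi^G$. For every $j\ge1$, if $\Delta\vdash_{\mathrm{GL}^j}\gamma$, then $\Delta^F\vdash_{\mathrm L_\mu^j}\gamma^F$.
3. *Provable roundtrips.* For all $\varphi\in\mathrm L_\mu^k$ and $\gamma\in\mathrm{GL}^k$,
$$\vdash_{\mathrm L_\mu^{k'}}\varphi\leftrightarrow(\varphi^G)^F\qquad\text{and}\qquad\vdash_{\mathrm{GL}^{k'}}\gamma\leftrightarrow(\gamma^F)^G.$$

In particular, $\mathrm L_\mu^k$ and $\mathrm{GL}^k$ are equiexpressive and equivalent for $k$-forgetful signatures.

*Proof.* Take $G$ from Proposition 5.1. In every fixpoint algebra $B$ over $V_{k'}$, (6) gives
$$\llbracket\varphi\rrbracket_B=\llbracket\varphi\rrbracket_{B^\circ}=\llbracket\varphi^G\rrbracket_B=\llbracket(\varphi^G)^F\rrbracket_B.$$
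For the algebra of sets of states this is item 1. By Proposition 3.3 it also proves the first roundtrip. The second roundtrip follows likewise, since in every game algebra $B$ over $V_{k'}$,
$$\llbracket(\gamma^F)^G\rrbracket_B=\llbracket\gamma^F\rrbracket_{B^\circ}=\llbracket\gamma\rrbracket_{B^\circ}=\llbracket\gamma\rrbracket_B.$$

For item 2, suppose $\Gamma\vdash_{\mathrm L_\mu^k}\varphi$, and let all members of $\Gamma^G$ have value $1$ in a game algebra $B$. Then all members of $\Gamma$ have value $1$ in the fixpoint algebra $B^\circ$, and hence so does $\varphi$. Thus $\llbracket\varphi^G\rrbracket_B=1$, and Proposition 3.3 yields the derivation. The claim for $F$ follows in the same way, because fixpoint algebras are game algebras in which $F$ preserves values. ∎

The collapse of the fixpoint variable hierarchy proved in [1] therefore costs at most one individual variable.

**Corollary 5.3 (Variable Hierarchy).** Every formula of $\mathrm L_\mu^k$ is provably equivalent in $\mathrm L_\mu^{k'}$ to a formula with at most two fixpoint variables.

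A formula of least fixpoint logic (LFP) is *parameter-free* if, in each subformula $[\mathrm{lfp}_{R,\bar y}\,\psi](\bar v)$, all free individual variables of $\psi$ are among $\bar y$.

**Corollary 5.4 (Least Fixpoint Logic).** Over a relational first-order signature, parameter-free LFP with variables in $V_k$ is equiexpressive with $\mathrm{GL}^k$ with $*$ as the only action symbol. Each of its formulas is equivalent to a parameter-free formula over $V_k$ with at most two fixpoint relation symbols.

*Proof.* A formula of $\mathrm L_\mu^k$ becomes a parameter-free LFP formula when each $X$ is read as $R_X(x_1,\dots,x_k)$. By Theorem 5.2 and Corollary 5.3, it remains to translate back into $\mathrm L_\mu^k$.

Fixpoint relation symbols have arity at most $k$. So repeated arguments can be removed within $V_k$, as in $R(x,x)\leftrightarrow\exists y\,(y=x\wedge R(x,y))$. Represent $R$ by one fixpoint variable $X_{R,\bar v}$ for each tuple $\bar v$ of distinct variables, standing for $R(\bar v)$. For $\mathrm{lfp}_{R,\bar y}\,\psi$, let $\psi_{\bar v}$ arise from $\psi$ by a permutation of $V_k$ that takes $\bar y$ to $\bar v$, and translate it recursively. Since there are no parameters, the stages of the system $X_{R,\bar v}=\psi_{\bar v}$ represent the stages of the original fixpoint. Lemma 3.4(2) turns this system into nested fixpoints. ∎

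## 6 Necessity of the Spare Variable

The lower bound uses two published results on the propositional multimodal $\mu$-calculus over Kripke structures.

- For every $n$, some formula is not equivalent to any formula with at most $n$ distinct fixpoint variables [6].
- Every satisfiable formula has a finite model [13]. So inequivalent formulas differ on some finite structure.

The idea is to spread the current Kripke state over all $k$ variables so that any $k-1$ of them reveal nothing about it.

Suppose that $\mathcal L$ has infinitely many $k$-ary relation symbols and is not $k$-forgetful. After renaming variables, there is an atomic game
$$\alpha\ =\ (x_1,\dots,x_m)\xleftarrow{\mathfrak a}\bar\theta$$
over $V_k$ in which $m\ge1$ and all of $x_1,\dots,x_m$ occur in $\bar\theta$. Let $\Sigma$ be the group of permutations of $\{1,\dots,k\}$ that fix every $i>m$. It also acts on variables and terms.

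Fix a finite set $J$ of modal labels and a finite set $P$ of propositions. Choose distinct $k$-ary relation symbols $Q$, $R_p$ for $p\in P$, and $M_j$ for $j\in J$, all different from equality.

### 6.1 Hiding a Kripke Structure in $k$ Variables

Let $K$ be a finite nonempty Kripke structure over $J$ and $P$. Put $W=K\times\mathbb Z_3$, with edges $(w,i)\to_j(w',i+1)$ whenever $w\to_jw'$. In the group $Z=\mathbb Z_5^W$ with unit vectors $\mathbf e_u$, let
$$H_j=Z\setminus\{\mathbf e_{u'}-\mathbf e_u:u,u'\in W,\ u\not\to_ju'\}.$$
Define $h:Z\to K\cup\{\infty\}$ by $h(\mathbf e_{(w,i)})=w$, and by $h(g)=\infty$ if $g$ is not a unit vector.

**Lemma 6.1.** If $h(g)=w\in K$, then $h(g+H_j)=\{\infty\}\cup\{w':w\to_jw'\}$. If $h(g)=\infty$, then $h(g+H_j)=K\cup\{\infty\}$.

*Proof.* The value $\infty$ always occurs, since $|H_j|\ge5^{|W|}-|W|^2>|W|$. A nonzero difference $\mathbf e_{u'}-\mathbf e_u$ determines $u$ and $u'$, and $W$ has no loops. So $\mathbf e_{u'}-\mathbf e_u\in H_j$ exactly if $u\to_ju'$. This proves the first claim.

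Now let $g$ not be a unit vector, and suppose $\mathbf e_v\notin g+H_j$. Then $g=\mathbf e_v+\mathbf e_u-\mathbf e_{u'}$ for some $u,u'$, and necessarily $u'\notin\{u,v\}$. So $v$ is one of at most two coordinates at which $g$ has the value $1$ or $2$. Thus $g+H_j$ misses at most two unit vectors, whereas each $w\in K$ has three copies in $W$. ∎

The structure $\mathcal N_K$ has as its domain the term algebra freely generated, under the function symbols of $\mathcal L$, by the disjoint union of $Z\times\{1,\dots,k\}$ and $J$. The element $(g,i)$ is said to have *sort* $i$.

A state $s$ is *good* if $s(x_i)=(g_i,\sigma(i))$ for all $i$, for some $\sigma\in\Sigma$ and $g_1,\dots,g_k\in Z$. Its *sum* is $\mathrm{sum}(s)=\sum_ig_i$, and it *lies over* $h(\mathrm{sum}(s))$. Identify states with $k$-tuples and interpret the symbols as follows.

- $Q$ holds of the good states over $K$. The symbol $R_p$ holds of the good states over points satisfying $p$. The symbol $M_j$ holds of the tuples with first entry $j$. All other relation symbols except equality are empty.
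- A *$j$-move* for a good state $s$ is an $m$-tuple $\bar v$ such that $s[x_1,\dots,x_m\mapsto\bar v]$ is good with sum in $\mathrm{sum}(s)+H_j$. The family $\mathfrak a^{\mathcal N_K}(\bar\theta(s))$ consists of all sets that contain, for some $j$, both $(j,\dots,j)$ and a $j$-move for $s$.
- At all other arguments $\mathfrak a$ has the empty family. So do all other action symbols except $*$, at all arguments.

This is well defined. By freeness of the term algebra, $\bar\theta(s)$ determines $s(x_1),\dots,s(x_m)$, and the $j$-moves depend only on $g_1+\dots+g_m$.

For $\sigma\in\Sigma$ and $t_1,\dots,t_k\in Z$ with $\sum_it_i=0$, the map $(g,i)\mapsto(g+t_i,\sigma(i))$ that fixes $J$ extends to the term algebra. It preserves goodness and sums, so it is an automorphism of $\mathcal N_K$. Call a set of states *invariant* if it is closed under these automorphisms. Choosing $\sigma$ to match the sorts and then choosing $k-1$ of the translations freely shows:

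> $(\ddagger)$ For all good $s,s'$ and every $i$, one of these automorphisms takes $s$ to a good state that agrees with $s'$ outside $x_i$.

In particular, for fixed $j$, the *$j$-marker states* $s[x_1,\dots,x_m\mapsto(j,\dots,j)]$ with $s$ good form a single orbit.

### 6.2 Reduction to Propositional Formulas

Call a set $S$ of states *regular* if it is invariant and membership of a good state in $S$ depends only on the point over which that state lies. Let $\mathrm{tr}(S)$ be the set of $w\in K$ such that the good states over $w$ are in $S$. Regular sets are closed under complements and arbitrary unions, and $\mathrm{tr}$ preserves both operations.

Atomic formulas define regular sets whose trace is $\emptyset$, $K$ or the extension of a proposition. Indeed, a good state assigns distinct free generators to the variables. So at a good state an equation holds only between identical terms, no $M_j$ holds, and $Q(\bar\delta)$ or $R_p(\bar\delta)$ can hold only if $\bar\delta$ is $(x_1,\dots,x_k)$ permuted by an element of $\Sigma$.

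A *basic operator* on subsets of $K$ is the constant map with value $K$, or a map $Y\mapsto\bigcup_{j\in J'}\Diamond_jY$ with $J'\subseteq J$. The choice $J'=\emptyset$ gives the constant map with value $\emptyset$.

**Lemma 6.2 (Traces of Atomic Games).** For every atomic game $\beta$ over $V_k$ and every regular $S$, the set $\beta(S)$ is regular and
$$\mathrm{tr}(\beta(S))=O_{\beta,S}(\mathrm{tr}(S))$$
for a basic operator $O_{\beta,S}$. These operators can be chosen so that $S\subseteq S'$ implies $O_{\beta,S}\le O_{\beta,S'}$ pointwise.

*Proof.* The set $\beta(S)$ is invariant. In the first three cases below, it contains either all good states or none. Then $O_{\beta,S}$ is the corresponding constant operator, which is monotone in $S$.

*Case 1: $\beta$ is $x_i:=*$.* Membership in $\beta(S)$ does not depend on $x_i$, so $(\ddagger)$ applies.

*Case 2: $\beta$ is neither a quantifier nor of the form $\bar y\xleftarrow{\mathfrak a}\pi\bar\theta$ with $\pi\in\Sigma$.* If $\bar\delta(s)=\bar\theta(s')$ for good $s,s'$, then freeness and comparison of sorts give $\bar\delta=\pi\bar\theta$ for some $\pi\in\Sigma$. So in this case $\beta$ has the empty family at every good state.

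In the remaining cases $\beta$ is $\bar y\xleftarrow{\mathfrak a}\pi\bar\theta$. At a good state it has the same family as $\alpha$, since $\pi$ does not change $g_1+\dots+g_m$.

*Case 3: $\bar y$ contains some $x_i$ with $i>m$.* Two good states that agree outside $x_i$ have the same family and the same successor states. So $(\ddagger)$ applies again.

*Case 4: $\bar y$ is a permutation of $x_1,\dots,x_m$.* Let $J_S$ be the set of $j$ such that $S$ contains the $j$-marker states. The $j$-moves lead from a good state $s$ to good states whose sums are exactly the elements of $\mathrm{sum}(s)+H_j$. So $s\in\beta(S)$ exactly if, for some $j\in J_S$, the set $S$ contains the good states over some point of $h(\mathrm{sum}(s)+H_j)$. By Lemma 6.1, $\beta(S)$ is regular. Take $O_{\beta,S}$ to be the constant $K$ if $J_S\ne\emptyset$ and $S$ contains the good states over $\infty$. Otherwise take $\bigcup_{j\in J_S}\Diamond_j$. This choice is monotone in $S$. ∎

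By complementation, the lemma also holds for $\beta^d$ with duals of basic operators. By induction through the fixpoint stages, every formula has a regular value under a regular valuation.

Let $\chi\in\mathrm L_\mu^k$ be in negation normal form. A *shadow* of $\chi$ is a propositional $\mu$-calculus formula obtained by the following replacements, chosen separately for each occurrence.

- A literal becomes $\top$, $\bot$, $p$ or $\neg p$, with $p\in P$.
- A diamond becomes a basic operator, written as $\top$ or $\bigvee_{j\in J'}\Diamond_j$.
- A box becomes the dual of a basic operator.

There are finitely many shadows. They do not depend on $K$, and they use no fixpoint variables other than those of $\chi$.

**Lemma 6.3 (Shadows).** For every $K$, some shadow of $\chi$ defines $\mathrm{tr}(\mathcal N_K\llbracket\chi\rrbracket)$ in $K$.

*Proof.* Assign a valuation $I_\psi$ to each subformula occurrence $\psi$, from the root downwards. On entering the body of a fixpoint, its variable receives the value of that fixpoint under the current valuation. Put $\|\psi\|=\llbracket\psi\rrbracket_{I_\psi}$. Define $\widehat\psi$ by replacing literals by their traces, and by replacing each modality with argument $\psi'$ by the operator that Lemma 6.2 or its dual provides for $S=\|\psi'\|$.

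By induction on $\psi$, every regular valuation $I$ that lies pointwise below $I_\psi$ satisfies
$$\mathrm{tr}(\llbracket\psi\rrbracket_I)\subseteq\llbracket\widehat\psi\rrbracket_{\mathrm{tr}\circ I}.\tag{8}$$
Variables, literals and Boolean connectives are immediate. For a modality with argument $\psi'$, monotonicity gives $\llbracket\psi'\rrbracket_I\subseteq\|\psi'\|$. So the operator for $\llbracket\psi'\rrbracket_I$ lies below the one used in $\widehat\psi$, and (8) follows.

Let $\psi$ be a fixpoint with variable $X$ and body $\psi'$, and let $U=\llbracket\psi\rrbracket_I\subseteq\|\psi\|$. The induction hypothesis applies to $\psi'$ and $I[X\mapsto U']$ for every regular $U'\subseteq U$. For $\nu$, the choice $U'=U$ shows that $\mathrm{tr}(U)$ is a post-fixpoint of $\widehat{\psi'}$. For $\mu$, transfinite induction shows that the trace of every approximation stage lies below the least fixpoint of $\widehat{\psi'}$. This proves (8).

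The dual argument gives the reverse inclusion for regular valuations above $I_\psi$. Both apply to the closed formula $\chi$, so $\widehat\chi$ is the required shadow. ∎

**Theorem 6.4 (Exact Criterion).** Let $k\ge1$, and let $\mathcal L$ have infinitely many $k$-ary relation symbols. The following are equivalent.

1. $\mathcal L$ is $k$-forgetful.
2. $\mathrm L_\mu^k$ and $\mathrm{GL}^k$ are equiexpressive.
3. For some $n$, every formula of $\mathrm L_\mu^k$ has the same meaning in all structures as a formula of $\mathrm L_\mu^k$ with at most $n$ fixpoint variables.

*Proof.* Theorem 5.2 shows that (1) implies (2). The translation $F$ shows that (2) implies (3), with $n=2$.

Suppose (1) fails, and let $n$ be given. By [6], choose a propositional formula $\vartheta$ that has no equivalent with at most $n$ fixpoint variables. Let $J$ and $P$ be its labels and propositions, and write it with $\neg$, $\wedge$, $\Diamond_j$ and $\mu$. With $\bar x=(x_1,\dots,x_k)$, obtain $\varphi\in\mathrm L_\mu^k$ by the replacements
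$$p\ \rightsquigarrow\ R_p(\bar x),\qquad\Diamond_j\psi\ \rightsquigarrow\ \langle\alpha\rangle\big(M_j(\bar x)\vee(Q(\bar x)\wedge\psi)\big).$$
For regular $S$, the set $M_j\cup(Q\cap S)$ is regular and has trace $\mathrm{tr}(S)$. It contains the $j$-marker states, no other marker states, and no good state over $\infty$. By Case 4 of Lemma 6.2, its image under $\alpha$ has trace $\Diamond_j\mathrm{tr}(S)$. Induction on formulas and fixpoint stages therefore gives
$$\mathrm{tr}(\mathcal N_K\llbracket\varphi\rrbracket)=K\llbracket\vartheta\rrbracket\qquad\text{for every finite nonempty }K.$$

Assume that $\varphi$ is equivalent to some $\chi\in\mathrm L_\mu^k$ in negation normal form with at most $n$ fixpoint variables. No shadow of $\chi$ is equivalent to $\vartheta$. By [13], each shadow differs from $\vartheta$ on some finite Kripke structure. Let $K$ be the disjoint union of one such structure for each shadow. Then $K$ is finite, and no shadow defines $K\llbracket\vartheta\rrbracket$. This contradicts Lemma 6.3, so (3) fails. ∎

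**Remark 6.5.** If $\mathcal L$ has no function symbols, every $\mathcal N_K$ is finite, so the separation already holds over finite structures. Given the relation symbols, a single $1$-to-$1$ action symbol is enough to make the spare variable necessary.

## 7 Related Work

Game logic is due to Parikh [15], and the modal $\mu$-calculus and its calculus are due to Kozen [12]. Berwanger, Grädel and Lenzi separated the two by proving that the fixpoint variable hierarchy is strict [6]. Section 6 transfers their theorem and does not reprove it. Sabotage actions close the propositional gap [3], and the translation from sabotage games to fixpoints has been formalized [18].

The closest results are the first-order equivalence theorems of Abou El Wafa and Platzer [1, 2]. The idea of simulating a fixpoint by a repetition that runs while a control flag is raised comes from those papers, and Step 1 of Theorem 4.3 is an algebraic version of it. Control variables have a long history in structured programming [9], and tagging components by distinct elements underlies Moschovakis's simultaneous induction lemma [14]. The new ingredients here are flags that are defined relative to the current state, the dichotomy that supplies them in every structure, and the treatment of the states where they are unavailable.

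Finite-variable fixpoint logics were studied by Kolaitis and Vardi [11]. The link between the number of $k$-variable types and the length of inductions is familiar from finite model theory [7], and Lemma 4.1 is in that spirit. Grohe showed that the arity of fixpoints cannot be bounded [8]. Corollary 5.4 instead bounds the number of fixpoint relation symbols at a fixed number of variables.

The algebras of Section 3 are modelled on simple cylindric algebras [10]. The first step in the fixpoint case of Theorem 4.5 is the usual removal of unguarded variables [12]. Embedding a graph into a Cayley graph through elements with distinct differences, as in Lemma 6.1, goes back to Babai and Sós [5].

## 8 Conclusion

Replacing first-order fixpoints by games costs at most one individual variable, however many fixpoints there are, and the same bound holds for derivations in the finite-variable calculi. For $k$-forgetful signatures it costs none. Given infinitely many $k$-ary relation symbols, every other signature needs the spare variable.

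The translation is found by compactness and proof search. How much larger formulas and proofs must become when so few variables are allowed is left open.

## A Free Variables and Algebraic Completeness

Free variables and necessarily bound variables ($\mathrm{MBV}$) are defined as in [1, Appendix A]. For $\bar y\xleftarrow{\mathfrak a}\bar\theta$, the free variables are those of $\bar\theta$ and the necessarily bound ones are $\bar y$. The set $\mathrm{MBV}$ is empty for tests and repetitions and is unchanged by ${}^d$. It is the union for $;$ and the intersection for $\cup$. Further,
$$\mathrm{FV}(\langle\alpha\rangle\psi)=\mathrm{FV}(\alpha)\cup(\mathrm{FV}(\psi)\setminus\mathrm{MBV}(\alpha)),\qquad\mathrm{FV}(\alpha;\beta)=\mathrm{FV}(\alpha)\cup(\mathrm{FV}(\beta)\setminus\mathrm{MBV}(\alpha)).$$
All variables of an atomic formula are free. Every other constructor collects the free individual variables of its parts.

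*Proof of Lemma 3.2.* For (1), let $u$ be the least pre-fixpoint of the map $f$, and let $u'=\neg\exists_x\neg u$ be the greatest $x$-free element below $u$. Then $f(u')$ is $x$-free and $f(u')\le f(u)\le u$. Hence $f(u')\le u'$, and so $u=u'$.

For (2) and the $\mu$-calculus, use induction on formulas under valuations with $x$-free values. Atomic formulas and modalities are covered by (A2), Boolean connectives by (A1), and fixpoints by (1).

For game logic, prove simultaneously that if $x\notin\mathrm{FV}(\alpha)$, then $\alpha(b)$ is $x$-free whenever $b$ is $x$-free or $x\in\mathrm{MBV}(\alpha)$. Atomic games are covered by (A2), and repetitions by (1). Tests, choices and duals follow from (A1). For $\alpha;\beta$ with $x\in\mathrm{MBV}(\alpha)$, the hypothesis for $\alpha$ suffices. If $x\notin\mathrm{MBV}(\alpha)$, then $x\notin\mathrm{FV}(\beta)$, and the hypothesis applies first to $\beta$ and then to $\alpha$. Formulas $\langle\alpha\rangle\psi$ are treated in the same way. ∎

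*Proof of Proposition 3.3.* Soundness follows from (A1)–(A4) and the definition of least pre-fixpoints, using Lemma 3.2(2) for $(\exists\mathrm E)$ and $(\mathrm{Ctx})$.

Completeness needs a deduction theorem, which for unrestricted game logic is in [1]. Fix a set $T$ of formulas and a formula $\sigma$ without free variables. Write $\psi\le_\sigma\psi'$ for $T\vdash(\sigma\wedge\psi)\to\psi'$.

Every context $\langle\alpha\rangle(\cdot)$ is monotone for $\le_\sigma$. So is every positive $\mu$-calculus context, while negative ones are antitone. Other free fixpoint variables of a context are instantiated by closed formulas. This is shown by induction on games and formulas. Atomic games are handled by $(\mathrm{Ctx})$ and $(\mathrm M)$, and the only other nontrivial cases are the fixpoints.

For these, let $f$ be the body of a fixpoint, or $\varphi\vee\langle\alpha\rangle(\cdot)$ for a repetition, and let $\mu f$ be the corresponding formula. If $f$ is monotone for $\le_\sigma$, then
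$$f(\psi)\le_\sigma\psi\quad\text{implies}\quad\mu f\le_\sigma\psi.\tag{9}$$
Indeed, $(\sigma\to\psi)\le_\sigma\psi$ gives $T\vdash f(\sigma\to\psi)\to(\sigma\to\psi)$, and the induction rule applies. Now if $f\le_\sigma f'$ pointwise, then $f(\mu f')\le_\sigma f'(\mu f')\le_\sigma\mu f'$, so $\mu f\le_\sigma\mu f'$ by (9). This completes the induction. Monotonicity and (9) show, by induction on derivations, that $T\cup\{\sigma\}\vdash\varphi$ implies $T\vdash\sigma\to\varphi$.

Suppose $\Gamma\nvdash\psi$. By Zorn's lemma, choose a maximal $T\supseteq\Gamma$ with $T\nvdash\psi$. For every $\sigma$ without free variables, $T$ derives $\sigma$ or $\neg\sigma$. Otherwise both extensions of $T$ would derive $\psi$, and by the deduction theorem so would $T$.

Let $B$ be the Boolean algebra of formulas modulo equivalence derivable from $T$. Monotonicity for a provable $\sigma$ shows that all contexts induce maps on $B$. By $(\exists\mathrm E)$, a class is $x$-free exactly if it contains a formula in which $x$ is not free. If a class is $x$-free for several variables $x$, quantifying them all gives one representative in which none of them is free. Now (A1) follows from $(\exists\mathrm I)$ and $(\mathrm M)$, (A2) from the definition of $\mathrm{FV}$, (A3) from $(\mathrm{Ctx})$, and (A4) from $(=)$. Condition (A5) holds because $T$ decides all formulas without free variables.

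Every element of $B$ is the class of a formula. The fixpoint axiom and the induction rule therefore say that the class of $\mu f$ is the least pre-fixpoint of $f$ in $B$. Hence $B$ is a game algebra or a fixpoint algebra, respectively, and every formula evaluates to its own class. All members of $\Gamma$ have value $1$, and $\psi$ does not. ∎
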